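# Exit Probability and Linearization Error of Stochastic Gradient Langevin Dynamics in the Lazy Training Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

At a large output scale $\alpha$, stochastic gradient Langevin dynamics (SGLD) predicts like kernel regression with high probability. We determine what the remaining runs contribute. For smooth least-squares models with a stable tangent kernel, the probability of leaving the lazy regime is asymptotic to a constant times $\alpha^{-\kappa}$, where $\kappa$ is the positive zero of a moment Lyapunov function. On the runs that never leave, the $q$-th moment of the deviation from kernel regression at a test point has exact order $\alpha^{-q}$, $\alpha^{-q}\log\alpha$ or $\alpha^{q-\kappa}$, according as $q$ is below, at or above $\kappa/2$. This requires a non-degeneracy condition, which we verify for shallow networks. Consequently, there are noise levels at which training is lazy with probability tending to one, while the expected test loss of the lazy runs diverges.

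## 1 Introduction

A model whose output is multiplied by a large factor $\alpha$ can fit its data while its weights barely move (Chizat et al., 2019). Oberweis and Cayci (2025) extended this picture to SGLD, the diffusion whose noise has the covariance of a sampled gradient. Their analysis rests on the first time $\tau$ at which the weights leave a ball around the initialization, and they bound the probability of this exit by $O(1/\alpha)$.

We ask whether the rare runs matter on average. Raising $\alpha$ makes a large excursion of the weights less likely, but it also multiplies the effect of that excursion on the predictions. The training loss does not show which effect wins, because a run can return to zero loss after an excursion.

For least squares at a fixed noise level, the answer depends on a single exponent $\kappa\in(0,\infty)$. It is the order of the moment of the linearized residual that neither grows nor decays. Our contributions are the following.

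- **Exact exit asymptotics (Theorem 1).** For all but countably many radii, $\mathbb P(\tau<\infty)\sim c\,\psi(y)\alpha^{-\kappa}$ with $c>0$. The labels $y$ enter only through an eigenfunction $\psi$. The curvature assumption of Oberweis and Cayci forces $\kappa>2$, so in our setting their rate $1/\alpha$ is never attained under that assumption.

- **A heavy-tailed linearization error (Theorem 2).** Let $\Delta_\alpha$ be the difference between the trained model and kernel regression at a test point, on the event $\{\tau=\infty\}$. Then $\mathbb P(|\alpha\Delta_\alpha|>t)\sim C_*\psi(y)\,t^{-\kappa/2}$ throughout the range $1\ll t\ll\alpha^2$. The constant $C_*$ is positive exactly when an explicit matrix $b$ is nonzero.

- **All moments of the error (Theorem 3).** If $b\ne0$, then
$$\mathbb E|\Delta_\alpha|^q\asymp\begin{cases}\alpha^{-q},&q<\kappa/2,\\ \alpha^{-q}\log\alpha,&q=\kappa/2,\\ \alpha^{q-\kappa},&q>\kappa/2,\end{cases}$$
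and we identify the limiting constants. The mean squared error has the classical order $\alpha^{-2}$ only if $\kappa>4$, and it diverges if $\kappa<2$. All of these cases occur for shallow tanh networks as the noise level varies.

### 1.1 Related Work

**Leaving the lazy regime.** The closest work is Gess and Heydecker (2026). They study discrete SGD on a univariate shallow network with zero labels, whose kernel reduces to one or two scalars. They show that loss spikes are polynomially likely and identify the exponent up to $o(1)$. For the diffusion, we treat general models with matrix kernels, obtain limiting constants, and follow the effect through to test predictions. Sclocchi et al. (2023) study the interplay of noise and output scale empirically.

**Stability of interpolating minima.** Wu et al. (2018) study mean-square stability, which here means $\kappa>2$. Chemnitz and Engel (2024) show that the sign of a Lyapunov exponent decides which minima SGD can reach. Our connectivity assumption is taken from their work.

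**Multiplicative noise and power laws.** The exponent $\kappa$ and the associated change of measure are classical (Kesten, 1973; Baxendale and Stroock, 1988). Baxendale (1991) gives two-sided escape bounds near an isolated equilibrium. Freidlin and Koralov (2024) obtain sharp transition probabilities near invariant surfaces along which the process diffuses. Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) derive heavy-tailed stationary laws for SGD. In our setting the linearized dynamics have a deterministic limit, and the heavy tail appears at second order with half the index. Appendix A gives a further comparison.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The vector of ones is $\mathbf 1$, and $\Pi=Id-\mathbf 1\mathbf 1^T/n$. Positive constants $c,C$ may change from line to line. They may depend on the model, the data and the noise level, but not on $\alpha$ or on the scales $\rho,\delta$ introduced below.

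## 2 Problem Setup and the Residual Dynamics

### 2.1 Problem Setting

Let $h(\omega)$, $\omega\in\mathbb R^p$, be a predictor with $h(\omega_0)=0$. We condition on the initialization and translate so that $\omega_0=0$. There are $n\ge3$ training inputs $x_1,\dots,x_n$, a label vector $y\neq0$, and a test input $x_0$. The loss on sample $i$ is $\frac12(\alpha h(\omega)(x_i)-y_i)^2$. We assume that
$$f(\omega)=(h(\omega)(x_i))_{i=1}^n\qquad\text{and}\qquad g(\omega)=h(\omega)(x_0)$$
are $C^\infty$. Put $J(\omega)=Df(\omega)$ and $K(\omega)=J(\omega)J(\omega)^T$. Without an argument, $J$ and $K$ are evaluated at $0$.

Kernel regression predicts $\mathbf k^Ty$ at $x_0$, where $\mathbf k=K^{-1}J\nabla g(0)$. Define
$$\tilde g=g-\mathbf k^Tf,\qquad v=\nabla\tilde g(0),\qquad b_{ij}=v^T\nabla^2f_i(0)\nabla f_j(0).$$
Then $Jv=0$. The matrix $b$ measures how the training gradients turn towards $v$, the part of the test gradient outside their span.

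### 2.2 Lazy Training as a Diffusion for the Residual

For a fixed noise level $\eta>0$, SGLD is the Itô equation
$$d\omega_t=-\frac1{\alpha n}J(\omega_t)^T(\alpha f(\omega_t)-y)\,dt+\frac{\sqrt\eta}{\alpha}\Sigma_\alpha(\omega_t)^{1/2}dW_t .$$
As in Remark 1 of Oberweis and Cayci, $\Sigma_\alpha$ is the covariance of $(\alpha f_i-y_i)\nabla f_i$ for uniform $i$. Let $B$ be a Brownian motion in $\mathbb R^n$, and put $Z_t=t\mathbf 1/n+\sqrt{\eta/n}\,\Pi B_t$. We work with
$$d\omega_t=-J(\omega_t)^T\operatorname{diag}\big(f(\omega_t)-y/\alpha\big)\,dZ_t,\tag{1}$$
which has the same generator and hence the same law. The exit time is $\tau_r=\inf\{t:|\omega_t|>r\}$.

The residual of the linearized model solves
$$dX_t=-K\operatorname{diag}(X_t)\,dZ_t,\qquad X_0=\zeta.\tag{2}$$
We denote its generator by $\mathcal L_K$ and its solution matrices by $M_{s,t}$, so that $X_t=M_{s,t}X_s$.

Call a matrix $K'$ *stable* if $\mathcal L_{K'}V\le-cV$ for some smooth positive function $V$ on $\mathbb R^n\setminus\{0\}$ that is homogeneous of some degree $s>0$. This is an open condition on $K'$.

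## 3 Rare Excursions in the Lazy Training Regime

We fix $r_0>0$ and make two assumptions.

**Assumption 1.** $K(\omega)$ is positive definite for $|\omega|\le r_0$. The graph on $\{1,\dots,n\}$ with an edge wherever $K_{ij}\ne0$ is connected.

**Assumption 2.** $K(\omega)$ is stable at every zero of $f$ with $|\omega|\le r_0$.

For small $r_0$, Assumption 2 says only that the top Lyapunov exponent of (2) is negative; see (F2) below. It holds on the whole ball if $\eta\max_iK_{ii}(\omega)<2$ there (Proposition 2).

### 3.1 The Linearized Dynamics

The noise in (2) has rank at most $n-1$, so we first check Hörmander's condition.

**Lemma 1.** *The diffusion fields of (2) and their Lie brackets span $\mathbb R^n$ at every nonzero point.*

*Proof.* Let $\varphi_i$ be the columns of $K^{1/2}$ and put $A_i=\varphi_i\varphi_i^T$. The process $\hat X=K^{-1/2}X$ solves $d\hat X=-\sum_iA_i\hat X\,dZ^i$. We must show that $\mathfrak g\zeta=\mathbb R^n$ for $\zeta\neq0$, where $\mathfrak g$ is the Lie algebra generated by the differences $A_i-A_j$.

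*The algebra is irreducible.* Let $P$ be the orthogonal projection onto an invariant subspace. It commutes with the symmetric matrices $A_i-A_j$, so
$$[P,A_i]=(P\varphi_i)\varphi_i^T-\varphi_i(P\varphi_i)^T$$
does not depend on $i$. If this matrix were nonzero, its two-dimensional range would contain every $\varphi_i$, which is impossible for $n\ge3$. Hence $P\varphi_i\in\{0,\varphi_i\}$ for each $i$, and connectivity gives $P\in\{0,Id\}$.

*It contains a matrix of rank one.* The matrix $E=A_1-A_2$ has two nonzero eigenvalues $a_+>0>-a_-$, with unit eigenvectors $u_\pm$, and $a_+-a_-=K_{11}-K_{22}$. The components of any element of $\mathfrak g$ in the eigenspaces of $[E,\cdot\,]$ belong to $\mathfrak g$.

If the diagonal of $K$ is not constant, relabel so that $a_+\ne a_-$. The four spaces $\{u_\pm z^T:z\in\ker E\}$ and $\{zu_\pm^T:z\in\ker E\}$ are then distinct eigenspaces. Some element of $\mathfrak g$ has a nonzero component in one of them, since otherwise $\ker E$ would be invariant.

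If the diagonal is constant, normalize it to $1$. Relabel so that $\gamma=K_{12}$ has the largest off-diagonal modulus; thus $0<|\gamma|<1$. We may take $u_\pm=(d_+\pm d_-)/\sqrt2$, where $d_\pm$ is the unit vector along $\varphi_1\pm\varphi_2$. Then
$$2(1-\gamma^2)\,u_+^T(A_1-A_3)u_-=\gamma(1-\gamma^2+K_{13}^2+K_{23}^2)-2K_{13}K_{23}.$$
Since $|K_{13}K_{23}|\le\gamma^2$, the right side has modulus at least
$$(1-|\gamma|)\big(|\gamma|+\gamma^2-2|K_{13}K_{23}|\big)>0.$$
Thus $\mathfrak g$ contains $u_+u_-^T$, which spans the eigenspace for $a_++a_-$.

*Conclusion.* Let $0\ne u_1u_2^T\in\mathfrak g$, and suppose that $0\ne\theta\perp\mathfrak g\zeta$. Conjugating by any $S$ in the connected group of $\mathfrak g$ gives $(\theta^TSu_1)(u_2^TS^{-1}\zeta)=0$. Both factors are analytic in $S$, so one vanishes identically. This contradicts irreducibility. ∎

We use three classical results. The statements about $X$ apply because of Lemma 1.

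**(F1)** (Hörmander, 1967; Stroock and Varadhan, 1972.) For $t>0$, $X_t$ has full support, and it has a transition density on $\mathbb R^n\setminus\{0\}$ that is continuous in both space variables. Moreover, any SDE with smooth coefficients follows a given finite integral curve of a linear combination of its diffusion fields arbitrarily closely with positive probability, up to a time change.

**(F2)** (Arnold et al., 1986; Baxendale and Stroock, 1988.) The limit $\Lambda(s)=\lim_{t\to\infty} t^{-1}\log\mathbb E|X_t|^s$ does not depend on $\zeta\ne0$. It is convex and analytic in $s$, and $\Lambda'(0)$ is the top Lyapunov exponent. There is a smooth, positive, even function $\psi_s$ on $\mathbb R^n\setminus\{0\}$, homogeneous of degree $s$, with $\mathcal L_K\psi_s=\Lambda(s)\psi_s$.

**(F3)** (Kunita, 1990, Chapter 4.) An SDE with smooth compactly supported coefficients generates a flow of diffeomorphisms. Its $C^2$ norm on a compact set, maximized over a unit time interval, has all moments.

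By (F1) and compactness, $\mathbb P(|X_1|>2|\zeta|)\ge c$ for all $\zeta\ne0$. Hence $e^{\Lambda(s)}\ge c2^s$ for $s>0$. Stability of $K$ gives $\Lambda(s)<0$ for some $s>0$. There is therefore a unique $\kappa\in(0,\infty)$ with
$$\Lambda(\kappa)=0,\qquad\text{and}\qquad \Lambda<0\ \text{ on }(0,\kappa).$$
Put $\psi=\psi_\kappa$. Then $\psi(X_t)/\psi(\zeta)$ is a martingale, and we let $\mathbb Q_\zeta$ be the law of $B$ with this density process. Let $T(\delta)$ be the first time at which $|X_t|=\delta$.

**Lemma 2.** *Let $0<|\zeta|\le\delta$, $k\le l$ and $\lambda>0$.*

1. $\mathbb Q_\zeta(T(\delta)>t)\le C(\delta/|\zeta|)^{\kappa/2}e^{-ct}$.
2. $\mathbb Q_\zeta(\|M_{k,l}\|\,|X_k|>\lambda|X_l|)\le C\lambda^{-\kappa}$.
3. *The $\mathbb Q_\zeta$-law of $X_{T(\delta)}$ converges in total variation as $\zeta\to0$.*

*Proof.* On $\{T(\delta)>t\}$ we have $\psi(X_t)\le C\delta^{\kappa/2}\psi_{\kappa/2}(X_t)$. Since $\Lambda(\kappa/2)<0$, this gives (1).

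Given $\mathcal F_k$, the probability in (2) is at most $C\lambda^{-\kappa}\mathbb E\|M_{k,l}\|^\kappa$. The expectation is bounded, as one sees by applying the martingale property to each column.

For (3), choose bounded open sets $O_1,O_2$ such that the time-$\frac12$ density is bounded below on $O_1\times O_2$. From the unit sphere, $X_{1/2}$ lies in $O_1$ with probability bounded below. So the $\mathbb Q_\zeta$-laws of $X_1$, $|\zeta|=1$, share a component of mass $c_0>0$.

Choose $R$ with $\mathbb Q_\zeta(T(R)\le1)\le c_0/4$ for all $|\zeta|=1$. Any two of the corresponding laws of $X_{T(R)}$ are within $1-c_0/2$ in total variation. By scaling and the strong Markov property, two starting points of norm at most $\delta R^{-m}$ give laws of $X_{T(\delta)}$ within $(1-c_0/2)^m$. ∎

### 3.2 From the Linearized to the Nonlinear Dynamics

To study excursions of size $\rho\in(0,1]$, put
$$w=\omega/\rho,\qquad a=v^T\omega/\rho^2,\qquad e=(f(\omega)-y/\alpha)/\rho .$$
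By Itô's formula,
$$\begin{aligned}dw&=-J(\rho w)^T\operatorname{diag}(e)\,dZ,\\ da&=-\rho^{-1}(J(\rho w)v)^T\operatorname{diag}(e)\,dZ,\\ de&=-K(\rho w)\operatorname{diag}(e)\,dZ+\rho\,\Theta(\rho w,e)\,dt,\end{aligned}\tag{3}$$
where $\Theta$ is smooth and quadratic in $e$. Since $Jv=0$, the coefficients extend smoothly to $\rho=0$.

We write $\xi=(w,a)$ and $z=(\xi,e)$, and allow any starting point. System (3) contains neither $\alpha$ nor $y$. SGLD is its solution from $\xi=0$, $e=-y/(\alpha\rho)$.

Every point with $e=0$ is an equilibrium, and other solutions do not reach this set in finite time. We call an equilibrium stable if $K(\rho w)$ is stable. When applying (F3), we treat $\rho$ as a constant coordinate and cut off the coefficients outside the region in use.

**Lemma 3.**

1. *Let $z_*$ be a stable equilibrium for $\rho_*$, with a function $V$ of degree $s$, and let $\varepsilon>0$. For $(\rho,z)$ near $(\rho_*,z_*)$, the solution stays within $\varepsilon$ of $z_*$ and converges to an equilibrium with probability at least $1-C|e|^s$.*
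2. *Let $(\rho',z')\to(\rho,z)$, and drive all solutions by the same noise. On the event that $z_t$ converges to a stable equilibrium, $\sup_{t\ge0}|z'_t-z_t|\to0$ in probability.*

*Proof.* (1) Let $\mathcal L$ be the generator of (3). By homogeneity, $\mathcal LV(e)\le-cV(e)$ near $(\rho_*,z_*)$. Shrink $\varepsilon$ accordingly, and let $\sigma$ be the exit time from the $\varepsilon$-ball. For integers $k$,
$$\mathbb E[|e_k|^s;k<\sigma]\le C\exp(-ck)|e|^s .$$
The flow fixes $(\xi_k,0)$. So (F3) gives $\sup_{k\le t\le k+1}|z_t-z_k|\le L'_k|e_k|$, where $L'_k\ge1$ is independent of $\mathcal F_k$ and has moments bounded uniformly in $k$.

Fix a small $\varepsilon'>0$. By Markov's inequality and a union bound, with probability at least $1-C|e|^s$ we have $L_k'|e_k|\le\varepsilon'\exp(-ck/(2s))$ for all $k<\sigma$. Summing over $k$ proves (1).

(2) Let $O$ be the interior of the set of $(\rho,z)$ from which $\mathbb P(\sup_t|z_t-z|>\varepsilon)\le\varepsilon$. By (1), it contains all stable equilibria. For fixed $t$, the solutions converge uniformly on $[0,t]$ in probability. The Markov property therefore gives
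$$\limsup\,\mathbb P\Big((\rho,z_t)\in O,\ \sup_{t'\ge0}|z'_{t'}-z_{t'}|>3\varepsilon\Big)\le2\varepsilon .$$
Let $t\to\infty$ and then $\varepsilon\to0$. ∎

Next we follow an excursion while its residual grows from about $\delta^2$ to $\delta$. Define
$$\mathcal U(\zeta)=\{z:|\xi|\le|\zeta|^{1/2},\ |e-\zeta|\le|\zeta|^{3/2}\},\qquad |z|_\zeta=|\xi|+|e|/|\zeta| .$$

**Lemma 4.** *There is $c_1\in(0,\frac14)$ with the following property. Let $\delta$ be small, let $\delta^4\le|\zeta|\le\delta^2$, and put $T=T(\delta)$ and $H=\delta^{-1/100}$. There is an event $G\in\mathcal F_T$ with $\mathbb Q_\zeta(G)\ge1-\delta^{c_1}$ on which $T\le H$ and*
$$\sup_{t\le T}|z_t|<\sqrt\delta,\qquad z_T\in\mathcal U(X_T),\qquad |z_T-z'_T|_{X_T}\le\delta^{-1/10}|z-z'|_\zeta$$
*for all $\rho\in[0,1]$ and all $z,z'\in\mathcal U(\zeta)$.*

*Proof.* Write the flow from an integer time $k$ to $t\in[k,k+1]$ as
$$z\mapsto(\xi+S_{k,t}(z),\ M_{k,t}e+R_{k,t}(z)).$$
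Both $S$ and $R$ vanish on $\{e=0\}$, and $DR(0)=0$. Let $L_{k,t}$ be the maximum of $\|M_{k,t}\|$, $\|M_{k,t}^{-1}\|$, and the $C^2$ norms of $S_{k,t},R_{k,t}$ over $|z|\le1$ and $\rho\in[0,1]$. Omitting indices,
$$\|D_eS\|\le CL,\qquad\|D_eR\|\le CL|z|,\qquad\|D_\xi S\|+\|D_\xi R\|\le CL|e|.\tag{4}$$
Let $G$ be the event that $T\le H$, that $L_{\lfloor t\rfloor,t}\le H$ for all $t\le T$, and that
$$\|M_{k,t}\|\,|X_k|\le H|X_t|\qquad\text{for all integers $k$ and reals $t$ with } 0\le k\le t\le T.$$

*Probability of $G$.* Put $L_k=\sup_{k\le t\le k+1}L_{k,t}$ and $N=\lceil\log^2\delta\rceil$. The event $G$ occurs if $T\le N$ and, for all integers $k\le l\le N$,
$$L_k\le H^{1/3},\qquad \|M_{k,l}\|\,|X_k|\le H^{1/3}|X_l|.$$
Also $\mathbb Q_\zeta(L_k>\lambda)\le C\,\mathbb E[L_0^\kappa;L_0>\lambda]\le C/\lambda$. By Lemma 2,
$$\mathbb Q_\zeta(G^c)\le C\big(\delta^{-2\kappa}\exp(-cN)+NH^{-1/3}+N^2H^{-\kappa/3}\big)\le\delta^{c_1}.$$

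*Tracking.* For $m\le t\le\min(m+1,T)$, with $m$ an integer,
$$\begin{aligned}e_t&=M_{0,t}e_0+\sum_{k<m}M_{k+1,t}R_{k,k+1}(z_k)+R_{m,t}(z_m),\\ \xi_t&=\xi_0+\sum_{k<m}S_{k,k+1}(z_k)+S_{m,t}(z_m).\end{aligned}\tag{5}$$
On $G$ we have $\|M_{k+1,t}\|\,|X_k|\le H^2|X_t|$ and $|X_m|\le H|X_t|$. Suppose that $|\xi_k|\le\delta^{3/4}$ and $|e_k|\le2|X_k|$ for $k\le m$. Then (4) and (5) give
$$|\xi_t|\le\delta+CH^2\delta\le\delta^{3/4},\qquad\frac{|e_t-X_t|}{|X_t|}\le H\delta+CH^4\delta^{3/4}\le\sqrt\delta .$$
Induction on $m$ proves the first two claims.

*Lipschitz bound.* Let $d_e=\sup_{t\le T}|e_t-e'_t|/|X_t|$ and $d_\xi=\sup_{t\le T}|\xi_t-\xi_t'|$. Subtracting two copies of (5) gives
$$d_e\le H|z-z'|_\zeta+CH^4(\delta^{3/4}d_e+d_\xi),\qquad d_\xi\le|z-z'|_\zeta+CH^2\delta(d_e+d_\xi).$$
For small $\delta$, these imply $d_e+d_\xi\le CH^4|z-z'|_\zeta\le\delta^{-1/10}|z-z'|_\zeta$. ∎

Fix $\varepsilon\in(0,1)$, and let $\sigma_\varepsilon$ be the first time at which $|z_t|\ge\varepsilon$. A Borel function $u$ with values in $[0,1]$ is *admissible for $\rho$* if, for $|z|<\varepsilon$,
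$$u(z)\le\mathbb P_z(\sigma_\varepsilon<\infty)\qquad\text{and}\qquad u(z)=\mathbb E_zu(z_\sigma)$$
for all bounded stopping times $\sigma\le\sigma_\varepsilon$. Put $\delta_j=2^{-2^j}$ and $\mathcal S_j=\bigcup_{|\zeta|=\delta_j}\mathcal U(\zeta)$. Each $\mathcal S_j$ is a compact subset of $\{e\ne0\}$.

**Proposition 1.** *There are finite measures $\pi_j^\rho$ on $\mathcal S_j$, for large $j$ and $\rho\in[0,1]$, with the following properties. Fix $\varepsilon$, and let $u^\rho$ be admissible for each $\rho$ in a set containing $\rho_0$.*

1. $u^\rho(0,\zeta)\le C\psi(\zeta)$, *uniformly in $\rho$ and $\zeta\neq0$.*
2. *If $\inf_{\mathcal S_j}u^\rho>0$ for all large $j$, then $\liminf_{\zeta\to0}u^\rho(0,\zeta)/\psi(\zeta)>0$.*
3. *Suppose that, for all large $j$ and $\pi_j^{\rho_0}$-almost every $z$, the map $(\rho,z')\mapsto u^\rho(z')$ is continuous at $(\rho_0,z)$. Then $u^\rho(0,\zeta)/\psi(\zeta)$ converges as $(\rho,\zeta)\to(\rho_0,0)$.*

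*Proof.* Write $u=u^\rho$ and $U(z)=u(z)/\psi(e)$.

*One stage.* In the setting of Lemma 4, let $z\in\mathcal U(\zeta)$ and $\sigma=T\wedge H\wedge\sigma_{\sqrt\delta}$. On $G$ we have $\sigma=T$. The ratios $\psi(e_T)/\psi(X_T)$ and $\psi(e)/\psi(\zeta)$ are $1+O(\sqrt\delta)$ there. Changing measure gives
$$U(z)=(1+O(\sqrt\delta))\,\mathbb E^{\mathbb Q_\zeta}[U(z_T);G]+\frac{\mathbb E[u(z_\sigma);G^c]}{\psi(e)}.\tag{6}$$

Although $G^c$ has $\mathbb P$-probability close to one, the last term is small. Since $|\mathcal L\psi(e)|\le C|z|\psi(e)$,
$$\mathbb E\psi(e_\sigma)\le\exp(C\sqrt\delta H)\,\psi(e).$$
On the other hand, $\mathbb E[\psi(e_\sigma);G]\ge(1-C\sqrt\delta)\,\mathbb Q_\zeta(G)\,\psi(e)$. Subtracting,
$$\mathbb E[\psi(e_\sigma);G^c]\le C\delta^{c_1}\psi(e).$$
Choose $s\in[3\kappa/4,\kappa)$ with $8(\kappa-s)\le c_1/2$. Lemma 3(1) with $V=\psi_s$, together with compactness in $\rho$, gives
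$$u(z_\sigma)\le C|e_\sigma|^s\le C\delta^{8s}+C\delta^{-8(\kappa-s)}\psi(e_\sigma).$$
The second inequality follows by comparing $|e_\sigma|$ with $\delta^8$. Since $\psi(e)\ge c\delta^{4\kappa}$, the last term of (6) is $O(\delta^c)$.

*Boundedness.* The finite numbers $m_j=\sup_{\mathcal S_j}U$ satisfy
$$m_{j+1}\le(1+C\sqrt{\delta_j})\,m_j+C\delta_j^c .$$
They are therefore bounded, uniformly in $u$ and $\rho$. One more application of (6) proves (1) for small $\zeta$. For other $\zeta$ it follows from $u\le1$.

*Iteration.* Let $\delta_{k+2}<|\zeta|\le\delta_{k+1}$ with $k\ge j$, and start (3) at $(0,\zeta)$. Let $G_k$ be the event of Lemma 4 for $(\zeta,\delta_k)$. For $i<k$, let $G_i$ be that event for $(X_{T(\delta_{i+1})},\delta_i)$ and the noise after $T(\delta_{i+1})$. Define
$$\pi_j^{\rho,\zeta}=\mathbb Q_\zeta\big(z_{T(\delta_j)}\in\cdot\,,\ G_k\cap\dots\cap G_j\big).$$
This measure is carried by $\mathcal S_j$ and has mass at least $1-C\delta_j^c$. Iterating (6) with the strong Markov property gives, for large $j$,
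$$\Big|U(0,\zeta)-\int U\,d\pi_j^{\rho,\zeta}\Big|\le C\delta_j^c,\qquad U(0,\zeta)\ge\frac12\int U\,d\pi_j^{\rho,\zeta}.\tag{7}$$
The second inequality uses that the last term of (6) is nonnegative. It proves (2).

*Convergence.* Fix $l>j$ and let $|\zeta|\le\delta_{l+1}$. On the good events, replace $z_{T(\delta_l)}$ by $(0,X_{T(\delta_l)})$. By Lemma 4, this moves $z_{T(\delta_j)}$ by at most
$$2\delta_l^{1/2}\prod_{j\le i<l}\delta_i^{-1/10}\le2\delta_l^{2/5}.$$
So for every Lipschitz function $F$ on $\mathcal S_j$,
$$\int F\,d\pi_j^{\rho,\zeta}=\mathbb E^{\mathbb Q_\zeta}\int F\,d\pi_j^{\rho,X_{T(\delta_l)}}+O(\delta_l^c).$$
The inner integral is bounded. It is also continuous in $\rho$, because the good events do not depend on $\rho$. By Lemma 2(3), the expectation converges as $(\rho,\zeta)\to(\rho_0,0)$. Since $l$ is arbitrary, $\pi_j^{\rho,\zeta}$ has a weak limit, which we call $\pi_j^{\rho_0}$. It does not depend on $u$ or $\varepsilon$.

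Under the hypothesis of (3), the integral in (7) converges by the extended continuous mapping theorem. Letting $j\to\infty$ proves (3). ∎

### 3.3 The Exit Probability

**Theorem 1 (Exit asymptotics).** *Let Assumptions 1 and 2 hold, and let $0<r<r_0$. For large $\alpha$, almost surely on $\{\tau_r=\infty\}$ the weights converge to a point $\omega_\infty$ with $\alpha f(\omega_\infty)=y$. Moreover,*
$$\mathbb P(\tau_r<\infty)\asymp\alpha^{-\kappa}.$$
*For $r$ outside a countable set $\mathcal N$, there are a finite nonzero measure $\mu_r$ on $\{|\omega|=r\}$ and a Radon measure $\nu_r$ on $\{0<|\omega|\le r,\ f(\omega)=0\}$ such that*
$$\alpha^\kappa\,\mathbb E[F(\omega_{\tau_r});\tau_r<\infty]\to\psi(y)\int F\,d\mu_r,\qquad\alpha^\kappa\,\mathbb E[F(\omega_\infty);\tau_r=\infty]\to\psi(y)\int F\,d\nu_r$$
*for every continuous $F$ that vanishes near $0$. None of $\mathcal N,\mu_r,\nu_r$ depends on $y$.*

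*Proof.* Take $\rho=1$ in (3). We may ignore $a$, since $a-v^Tw$ is conserved. The vector $e-f(w)$ is also conserved. Choose $\varepsilon_1>0$ such that all equilibria in the compact set
$$D=\{|w|\le r_0,\ |e-f(w)|\le\varepsilon_1\}$$
are stable. The interior of $D$ contains $\mathcal S_j$ for large $j$, and $(0,-y/\alpha)$ for large $\alpha$.

*Exit is always possible.* Let $z\in D$ with $e\ne0$. Choose $i$ with $|e_i|$ maximal, and any $i'\ne i$. A linear combination of the diffusion fields generates gradient ascent in $w$ on $\Psi=\frac12(e_i^2-e_{i'}^2)$. While $|w|\le r_0$, this curve satisfies
$$\dot\Psi=|e_i\nabla f_i-e_{i'}\nabla f_{i'}|^2\ge c(e_i^2+e_{i'}^2)\ge2c\Psi .$$
Initially $\Psi\ge0$ and $\dot\Psi>0$. As $\Psi$ is bounded on $D$, the curve reaches $|w|=r_0$. By (F1), $\mathbb P_z(\tau_r<\infty)>0$. This probability is lower semicontinuous in $z$, so it is bounded below on compact subsets of $D\cap\{e\ne0\}$.

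*Convergence of the weights.* Consider the event that the solution exits or converges to an equilibrium. Its probability is bounded below on $D$: by Lemma 3(1) for small $|e|$, and by the preceding step otherwise. By Lévy's zero-one law, it has probability one.

*Order of the exit probability.* The function $\mathbb P_z(\tau_r<\infty)$ is admissible for $\varepsilon<r$. Parts (1) and (2) of Proposition 1, with $\zeta=-y/\alpha$, give the order $\alpha^{-\kappa}$.

*Limits.* Start the process from $\pi_j^1$ and stop it at $\tau_{r_0}$. The monotone process $r\mapsto\tau_r\in[0,\infty]$ has at most countably many fixed discontinuities. The variable $\sup_t|w_t|$ has at most countably many atoms. Let $\mathcal N$ collect these radii over all large $j$, and let $r\notin\mathcal N$.

For $\pi_j^1$-almost every $z$, the exit indicator and the terminal position are then continuous in probability at $z$. On $\{\tau_r<\infty\}$, this follows from continuity of the flow and continuity of $r\mapsto\tau_r$. On $\{\tau_r=\infty\}$, it follows from Lemma 3(2) and $\sup_t|w_t|<r$.

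For $0\le F\le1$, both expectations in the theorem are admissible functions of the starting point when $\varepsilon$ is small. Proposition 1(3) gives the limits, and the Riesz theorem gives the measures. Finally, $f(\omega_\infty)=y/\alpha\to0$, so $\nu_r$ is carried by $\{f=0\}$. ∎

### 3.4 The Linearization Error

The linearized model ends exactly at kernel regression. Its error on the lazy runs is therefore
$$\Delta_\alpha=\big(\alpha g(\omega_\infty)-\mathbf k^Ty\big)\mathbb 1_{\{\tau_r=\infty\}}=\alpha\tilde g(\omega_\infty)\,\mathbb 1_{\{\tau_r=\infty\}}.$$
With $Y_t=K^{-1}X_t$, define
$$I(\zeta)=\int_0^\infty(bY_t)^TdY_t,\qquad\mathcal A(\zeta)=I(\zeta)+Y_0^T\Big(b+\tfrac12J\nabla^2\tilde g(0)J^T\Big)Y_0 .$$
The Itô integral converges because $X_t$ decays exponentially almost surely. Both $I$ and $\mathcal A$ are random quadratic forms in $\zeta$.

**Theorem 2 (Tail of the linearization error).** *Let Assumptions 1 and 2 hold, and let $0<r<r_0$. Then $\alpha\Delta_\alpha\to\mathcal A(y)$ in law. There is $C_*\ge0$, independent of $y$ and $r$, such that*
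$$t^{\kappa/2}\,\mathbb P(|\alpha\Delta_\alpha|>t)\longrightarrow C_*\psi(y)\qquad\text{as }t\to\infty\text{ and }t/\alpha^2\to0.\tag{8}$$
*The left side is bounded over all $t>0$ and all large $\alpha$. We have $C_*>0$ if and only if $b\ne0$.*

*Proof.* For a solution of (3) that converges and satisfies $\sup_t|\rho w_t|\le r$, put
$$\Gamma=a_\infty+\rho^{-2}\big(\tilde g(\rho w_\infty)-\rho v^Tw_\infty\big).$$
Otherwise put $\Gamma=0$. The formula extends smoothly to $\rho=0$, and for SGLD it gives $\Gamma=\Delta_\alpha/(\alpha\rho^2)$.

At $\rho=0$, every solution converges almost surely to a stable equilibrium. The solution from $(0,\zeta)$ has
$$w_t=J^T(Y_t-Y_0),\qquad da_t=(b(Y_t-Y_0))^TdY_t,$$
so $\Gamma=\mathcal A(\zeta)$. By Lemma 3(2), $\Gamma$ is continuous in probability in $(\rho,z)$ at every point with $\rho=0$. Taking $\rho=1/\alpha$ and $\zeta=-y$ proves the convergence in law.

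*The tail.* Let $F:\mathbb R\to[0,1]$ be continuous and vanish near $0$. Then $\mathbb E_zF(\Gamma)$ is admissible for all $\rho$, with one small $\varepsilon$. By Proposition 1(3),
$$\mathbb E_{(0,\zeta)}F(\Gamma)/\psi(\zeta)\to m(F)\qquad\text{as }(\rho,\zeta)\to(0,0).$$
Evaluating this limit along $\rho=0$ and using homogeneity gives $m(F(\lambda\,\cdot))=\lambda^{\kappa/2}m(F)$.

For each $\lambda>1$ there is such an $F$ with $F\le\mathbb 1_{\{|\cdot|>1\}}\le F(\lambda\,\cdot)$. Letting $\lambda\downarrow1$ shows that $\mathbb P_{(0,\zeta)}(|\Gamma|>1)/\psi(\zeta)$ converges to a constant $C_*$. The choice $\rho=\sqrt t/\alpha$ and $\zeta=-y/\sqrt t$ gives (8).

Proposition 1(1) gives the uniform bound for $t\le\alpha^2$. It extends to all $t$ because $|\alpha\Delta_\alpha|\le C\alpha^2$.

*Positivity.* If $b=0$, then $\mathcal A$ is deterministic, so $C_*=0$. Let $b\ne0$. We claim that $I(\zeta)$ is not almost surely constant for any $\zeta\ne0$. At any stopping time $t$, on the event that it is finite,
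$$I(\zeta)=\int_0^t(bY)^TdY+I'(X_t),\tag{9}$$
where $I'$ is an independent copy of $I$.

Suppose that $I(\zeta)$ is constant for one $\zeta\neq0$. By (9) with $t=1$ and (F1), it is then constant for a dense set of $\zeta$. Hence $I(\zeta)=\frac12Y_0^TAY_0$ for a deterministic symmetric matrix $A$. Itô's formula in (9) gives
$$-((b+A)Y)^T\operatorname{diag}(X)\,dZ+\frac\eta{2n}\sum_{i,j}A_{ij}\Pi_{ij}X^iX^j\,dt=0 .$$
The martingale part vanishes only if the $n$ quadratic polynomials $\zeta_i\,((b+A)K^{-1}\zeta)_i$ coincide. Their common value is divisible by $\zeta_1\zeta_2\zeta_3$, so it is zero, and $A=-b$. The drift now gives $A_{ij}\Pi_{ij}=0$ for all $i,j$. No entry of $\Pi$ vanishes, so $b=0$. This contradiction proves the claim.

By the claim and compactness of the unit sphere, there is $\varepsilon_2>0$ with
$$\mathbb P(|I(\theta)-\lambda|>\varepsilon_2)\ge\varepsilon_2\qquad\text{for all }|\theta|=1,\ \lambda\in\mathbb R .$$
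Applying (9) at $T(1)$ gives, for $|\zeta|<1$,
$$\mathbb P(|\mathcal A(\zeta)|>\varepsilon_2)\ge\varepsilon_2\,\mathbb P(T(1)<\infty)=\varepsilon_2\,\mathbb E^{\mathbb Q_\zeta}\frac{\psi(\zeta)}{\psi(X_{T(1)})}\ge c\,\psi(\zeta).$$
By homogeneity, $C_*>0$. ∎

**Theorem 3 (Moments of the linearization error).** *Let Assumptions 1 and 2 hold, and let $r\in(0,r_0)\setminus\mathcal N$. As $\alpha\to\infty$,*
$$\begin{aligned}\alpha^{q}\,\mathbb E|\Delta_\alpha|^q&\to\mathbb E|\mathcal A(y)|^q&&\text{if }0<q<\kappa/2,\\ \frac{\alpha^{q}}{\log\alpha}\,\mathbb E|\Delta_\alpha|^q&\to\kappa\,C_*\psi(y)&&\text{if }q=\kappa/2,\\ \alpha^{\kappa-q}\,\mathbb E|\Delta_\alpha|^q&\to\psi(y)\int|g|^q\,d\nu_r&&\text{if }q>\kappa/2.\end{aligned}$$
*The limits are finite. If $b\ne0$ they are positive, and the same orders of magnitude hold for every $r\in(0,r_0)$.*

*Proof.* For $q<\kappa/2$, the uniform bound in Theorem 2 makes $|\alpha\Delta_\alpha|^q$ uniformly integrable.

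For $q=\kappa/2$, write
$$\mathbb E|\alpha\Delta_\alpha|^q=q\int_0^{C\alpha^2}t^{\kappa/2}\,\mathbb P(|\alpha\Delta_\alpha|>t)\,\frac{dt}t .$$
For fixed $\lambda$, the ranges $t\le\lambda$ and $t\ge\alpha^2/\lambda$ contribute $O(1)$. The remaining range has $dt/t$-measure $2\log\alpha+O(1)$. Apply (8) there, and let $\lambda\to\infty$.

For $q>\kappa/2$, apply Theorem 1 to $F=(|\tilde g|^q-\varepsilon^q)_+$. By the uniform tail bound, the omitted part satisfies
$$\alpha^\kappa\,\mathbb E\min(|\Delta_\alpha|/\alpha,\varepsilon)^q\le C\int_0^\varepsilon t^{q-1-\kappa/2}dt\le C\varepsilon^{q-\kappa/2}.$$
Letting $\varepsilon\to0$ gives the limit and its finiteness, since $\tilde g=g$ on $\{f=0\}$. If $b\ne0$, then (8) with $t=\varepsilon\alpha^2$ and a small fixed $\varepsilon$ gives
$$\liminf_{\alpha\to\infty}\alpha^\kappa\,\mathbb P(|\Delta_\alpha|>\varepsilon\alpha)>0 .$$
So the third limit is positive. The first is positive because $\mathcal A(y)$ is not constant, and the second because $C_*>0$. Finally, $|\Delta_\alpha|$ is nondecreasing in $r$, which extends the orders to $r\in\mathcal N$. ∎

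**Corollary 1 (Expected test loss).** *In the setting of Theorem 3, let $b\neq0$ and let $y_0$ be a test label. Then $\mathbb P(\tau_r=\infty)\to1$, and the lazy runs reach zero training loss. Their expected test loss*
$$\mathbb E\big[(\alpha g(\omega_\infty)-y_0)^2\mid\tau_r=\infty\big]$$
*converges to the kernel value $(\mathbf k^Ty-y_0)^2$ if and only if $\kappa>2$. For $\kappa=2$, its limit is larger by $\psi(y)\int g^2d\nu_r>0$. For $\kappa<2$, it diverges like $\alpha^{2-\kappa}\psi(y)\int g^2d\nu_r$.*

*Proof.* Expand the square, and apply Theorem 1 and Theorem 3 with $q=1$ and $q=2$. ∎

The last two results show that all of these cases occur. They are proved in Appendix B.

**Proposition 2 (Range of the exponent).** *A positive definite matrix $K'$ is stable if $\eta\max_iK'_{ii}<2$. Let $K$ satisfy Assumption 1 and put $\beta=\max_iK_{ii}$. Then $\kappa\ge1+2/(\eta\beta)$ whenever $\eta\beta<2$. As $\eta$ ranges over the noise levels at which $K$ is stable, $\kappa$ takes every value in $[2,\infty)$, and it lies in $(1,2)$ on a nonempty open interval of $\eta$.*

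**Corollary 2 (Shallow networks).** *Let $\phi(x;\omega)=m^{-1/2}\sum_{l=1}^mc_l\tanh(\omega_l^Tx)$ with $m\ge n+1$ and frozen $c$, and let $h(\omega)=\phi(\cdot\,;\omega)-\phi(\cdot\,;\omega_0)$. Suppose that no two of $x_0,\dots,x_n$ are parallel or orthogonal, and that $(\omega_0,c)$ has a density. Almost surely, $b\ne0$ and Assumption 1 holds for small $r_0$. In particular, there is an interval of noise levels at which the expected test loss of the lazy runs diverges as $\alpha\to\infty$, for every sufficiently small radius.*

## 4 Conclusion

The exponent $\kappa$ determines both how often SGLD leaves the lazy regime and how accurate its linearization is. Convergence to kernel regression in probability needs only a negative Lyapunov exponent. When $b\ne0$, convergence in mean square needs $\kappa>2$, and the classical mean-square rate needs $\kappa>4$.

Our results are asymptotic in $\alpha$, with the data and the noise level fixed. They concern the diffusion, whose rare events need not match those of discrete SGD. Initializations that duplicate each neuron with the opposite output weight have $b=0$. Theorem 1 still applies to them, but the limits in Theorem 3 may vanish, and we do not determine the exact error rate in that case.

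## Appendix A: Comparison to Prior Work

The curvature condition of Oberweis and Cayci (their Assumption 2) bounds the Itô term of the risk by half of its guaranteed descent. In our notation with $\rho=1$, it gives $\mathcal L|e|^2\le-c|e|^2$ on their ball.

Suppose that this holds with fixed $\eta$ and $c$ for arbitrarily large $\alpha$. Each zero $\omega_*$ of $f$ inside the ball is a limit of solutions of $f=y/\alpha$. Linearizing at these solutions and passing to the limit gives $\mathcal L_{K(\omega_*)}|\zeta|^2\le-c|\zeta|^2$. Their condition therefore implies our Assumption 2 on every smaller ball, and it forces $\kappa>2$. The divergence in Corollary 1 lies outside their hypotheses.

Compared with the escape problems of Baxendale and of Freidlin and Koralov, system (3) has a manifold of equilibria along which nothing mixes and the linearization varies. Its noise also has rank below $n$ in a parameter space of dimension $p$. Proposition 1 handles this by using smoothing only for the linear equation, and pathwise estimates for the nonlinear one. The use of rank-one elements in Lemma 1 is in the spirit of Guillemin et al. (1967).

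## Appendix B: Applicability Proofs

*Proof of Proposition 2.* Use the coordinates of Lemma 1, and put $\bar A=\frac1n\sum_iA_i=K/n$. The noise covariance at $\zeta$ has trace
$$\frac\eta n\sum_i|(A_i-\bar A)\zeta|^2\le\eta\beta\,\zeta^T\bar A\zeta .$$
For $s\ge2$, the Hessian of $|\zeta|^s$ is at most $s(s-1)|\zeta|^{s-2}Id$. Therefore
$$\mathcal L_K|\zeta|^s\le-s\Big(1-\frac{(s-1)\eta\beta}2\Big)|\zeta|^{s-2}\,\zeta^T\bar A\zeta .$$
This computation needs only positive definiteness. It proves the stability criterion and the lower bound on $\kappa$.

The form $\sum_i|(A_i-\bar A)\zeta|^2$ is positive definite, because the $\varphi_i$ form a basis. Hence $\Lambda(2)>0$ for large $\eta$. Each $\Lambda(s)$ is continuous in $\eta$, since replacing $\eta$ by $\eta'$ changes $\mathcal L_K\psi_s$ by at most $C|\eta-\eta'|\psi_s$. It follows that $\kappa$ is continuous in $\eta$ wherever $K$ is stable.

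At any zero of $\eta\mapsto\Lambda(2)$, the function $\Lambda$ is convex, analytic and not identically zero. Thus $\Lambda(1)<0$ and $\kappa=2$ there. Between $\eta=0$ and the first zero, $\kappa$ takes every value in $[2,\infty)$. Just above the last zero, $\Lambda(1)<0<\Lambda(2)$, so $1<\kappa<2$. ∎

*Proof of Corollary 2.* Write $\sigma=\tanh$ and $f_0=g$. The functions $\theta\mapsto\sigma'(\theta^Tx_i)$, $0\le i\le n$, are linearly independent. To isolate the $i$-th, differentiate once for each $j\ne i$, in a direction orthogonal to $x_j$ but not to $x_i$. By analyticity, the $m\times(n+1)$ matrix $S_{li}=\sigma'(\omega_l^Tx_i)$ has full column rank at almost every initialization. Almost surely, all $c_l$ are also nonzero.

The inner product of $x_1$ with the $l$-th block of $\sum_{i=0}^n\lambda_i\nabla f_i$ is
$$m^{-1/2}c_l\sum_iS_{li}\,\lambda_i\,x_1^Tx_i .$$
This vanishes for all $l$ only if $\lambda=0$. Hence $K$ is positive definite, and some block $v_l$ of $v$ has $x_1^Tv_l\ne0$. Since $\sigma'>0$, we also have $K_{ij}=m^{-1}x_i^Tx_j\sum_lc_l^2S_{li}S_{lj}\ne0$. This proves Assumption 1 for small $r_0$.

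Finally,
$$b_{11}=\frac{|x_1|^2}m\sum_lc_l^2\,(\sigma'\sigma'')(\omega_l^Tx_1)\,x_1^Tv_l ,$$
and almost surely some term of this sum is nonzero. Changing the sign of the corresponding $c_l$ leaves $\mathbf k$ unchanged and flips only that term. So the analytic function $b_{11}\det K$ is not identically zero, and hence it is nonzero almost surely. The last assertion follows from Proposition 2 and Theorem 3, since Assumption 2 holds for small $r_0$ whenever $K$ is stable. ∎
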